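# A Representation Theorem for Tetrad Inequalities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The tetrad representation theorem says when a directed acyclic graph forces two of the products $\sigma_{12}\sigma_{34}$, $\sigma_{13}\sigma_{24}$, $\sigma_{14}\sigma_{23}$ to be equal. We ask what else a graph can force on these products. For linear models with uncorrelated errors and any number of latent variables, we show that the closure of the set of possible triples is one of exactly 33 regions. Each region is determined by the orders in which the three products and zero can occur. Only three kinds of inequality arise. For graphs that force no product to vanish and no two to be equal, we give a necessary and sufficient graphical condition for each kind.

## 1 Introduction

A linear structural equation model attaches a random variable $X_v$ to each node $v$ of a finite directed acyclic graph and requires that
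$$X_v=\sum_{p\to v}\lambda_{pv}X_p+\varepsilon_v .$$
The coefficients $\lambda_{pv}$ are arbitrary real numbers. The errors $\varepsilon_v$ are uncorrelated and have arbitrary positive variances $\omega_v$. Any of the variables may be latent, and every confounder is represented by a node. A constraint on the covariances $\sigma_{uv}$ is *structural* if it holds for all values of the parameters.

Four distinct nodes, which we number 1, 2, 3, 4, determine three *tetrad products*
$$x=\sigma_{12}\sigma_{34},\qquad y=\sigma_{13}\sigma_{24},\qquad z=\sigma_{14}\sigma_{23}.$$
Equations between these products have been used to study latent variables since Spearman (1904). Spirtes, Glymour, and Scheines (1993) found the graphical condition for such an equation to be structural. Shafer, Kogan, and Spirtes (1993) simplified the condition and extended it to sets of variables. Sullivant, Talaska, and Draisma (2010) extended it to minors of every order.

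Less is known about inequalities. Bekker and de Leeuw (1987) treated one-factor models, and Xu and Pearl (1987) treated trees with four leaves. The closest work to ours is that of Shiers, Zwiernik, Aston, and Smith (2016), who describe all latent tree models; see also Leung and Drton (2018). In a tree, two tetrad products are equal, and their common value lies between zero and the third. Outside trees, inequalities of other forms have been obtained by Chaudhuri (2014), Kela et al. (2017), and van Ommen and Mooij (2017).

These results leave open what an arbitrary graph can say about $(x,y,z)$. One might expect larger and larger graphs to produce an unending supply of curved boundaries. We show that they do not. Every closed structural constraint on the triple follows from structural equations of the forms $x=0$ and $x=y$, together with structural inequalities of the following three forms, up to permutations of $x,y,z$:

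$$\min(0,x)\le y\le \max(0,x),\tag{1}$$
$$y(x-z)\ge 0,\tag{2}$$
$$\min(0,x,z)\le y\le\max(0,x,z).\tag{3}$$

Inequality (1) is the tree inequality, which can hold without its accompanying equation. Inequalities (2) and (3) are easy to verify in their smallest examples, though we have not found them in the literature. Our main contribution is the proof that the list is complete, together with the graphical conditions for its members. Like Shafer, Kogan, and Spirtes, we work upward from the bottom of the graph.

The question also matters in practice. A search guided by vanishing tetrad differences learns nothing from four variables among which none vanishes. The order of the three products can still rule out graphs, and it does so without estimating any coefficients.

## 2 Treks and Centers in a Directed Acyclic Graph

We count every node among its own ancestors, and we call a node *barren* if it has no children. A *trek* between $u$ and $v$ is a pair of directed paths with a common first node, one ending at $u$ and the other at $v$. These paths are its *sides*. We say that $u$ and $v$ are *linked* if there is such a trek, and we write $u\perp v$ if there is none. A *choke point* between two sets of nodes is a node that lies on the side of the first set in every trek between them, or else on the side of the second set in every such trek.

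A set of nodes *separates* $u$ from $v$ if it contains one of them, or if they are distinct and it d-separates them (Pearl 1988). Three nodes *have a center* if they are pairwise linked and some single node, called a *center*, separates each two of them.

We now define three configurations of the nodes 1, 2, 3, 4.

They are in **tree configuration** if there is a node $t$ such that

1. $t$ separates 1 from 2, 1 from 3, and 2 from 4, and
2. $t,3,4$ have a center.

They are in **instrument configuration** if there is a node $s$, not an ancestor of 3 or 4, such that

1. $s$ separates 2 from each of $1,3,4$,
2. $s,3,4$ have a center, and
3. once the edges out of $s$ are deleted, $1\perp 3$ and there is a choke point between $\{1,3\}$ and $\{s,4\}$.

An example is the chain $3\to4\to2\to1$ with a confounder $4\leftarrow w\to1$, a subgraph of a well-known example of Verma and Pearl (1990). Here $s=2$, and 4 is both the center and the choke point.

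They are in **cycle configuration** if there are nodes $s$ and $u$ such that

1. $s$ separates 2 from each of $1,3,4$, and $u$ separates 4 from each of $1,3,s$,
2. $s,3,u$ have a center, and
3. $\{s,u\}$ separates 1 from 3.

An example consists of the paths $3\to2\to1$ and $3\to4\to1$. Here $s=2$ and $u=4$, and the center is 3.

To show that these configurations are the only sources of inequalities, we will simplify the graph. Designate some barren nodes as *ends*. Call a node *shared* if it is an ancestor of at least two ends, and *private to $i$* if $i$ is the only end of which it is an ancestor. The *reduced graph* consists of the ends, the shared nodes, the edges between shared nodes, and an edge $w\to i$ whenever the shared node $w$ has a child private to the end $i$. A shared node is *lowest* if it has no shared child. The following lemma is immediate from acyclicity.

**Lemma 2.1** *If two distinct ends are linked, then there is a lowest node. In the reduced graph, a lowest node has at least two children, and all of them are ends.*

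## 3 Triads and Tetrads in a Linear Model

Let $\pi_{wv}$ be the sum, over the directed paths from $w$ to $v$, of the products of their coefficients. Then
$$\sigma_{uv}=\sum_w\omega_w\pi_{wu}\pi_{wv}.\tag{4}$$
We write $\equiv$ for equality at all parameter values. Thus $\sigma_{uv}\equiv0$ if and only if $u\perp v$, and $\sigma_{uv}$ involves $\omega_w$ if and only if $w$ is a common ancestor of $u$ and $v$.

We use two results from Spirtes, Glymour, and Scheines (1993). First, $S$ separates $u$ from $v$ if and only if the partial covariance $\sigma_{uv\cdot S}$ vanishes identically. Second, for four distinct nodes, $\sigma_{ik}\sigma_{jl}\equiv\sigma_{il}\sigma_{jk}$ if and only if there is a choke point between $\{i,j\}$ and $\{k,l\}$. This is the tetrad representation theorem, in the form given by Shafer, Kogan, and Spirtes (1993).

For linked nodes $a$ and $b$, define the *triad ratio*
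$$T(v;a,b)=\frac{\sigma_{va}\sigma_{vb}}{\sigma_{vv}\sigma_{ab}} .$$
If $m$ is a center of $v,a,b$, then $T(v;a,b)=\rho_{vm}^2$, where $\rho$ denotes correlation.

A center is an ancestor of at least two of the three nodes. Indeed, if $m$ separates linked nodes $a$ and $b$, then $\sigma_{ab}\sigma_{mm}\equiv\sigma_{am}\sigma_{bm}$. The left side involves $\omega_m$, so $m$ is an ancestor of $a$ or of $b$.

**Lemma 3.1** *The tree, instrument, and cycle configurations imply (1), (2), and (3), respectively.*

**Proof** In the tree configuration, $y=T(t;3,4)\,x$, and the triad ratio lies in $[0,1]$.

In the instrument configuration, write $X_1=\pi_{s1}X_s+X_a$, where $X_a$ is what $X_1$ becomes when the edges out of $s$ are deleted. The deletion does not affect $X_s,X_3,X_4$. Hence $\sigma_{a3}=0$ and $\sigma_{as}\sigma_{34}=\sigma_{a4}\sigma_{s3}$. The triple $(x,y,z)$ is a multiple of $(\sigma_{1s}\sigma_{34},\sigma_{13}\sigma_{s4},\sigma_{14}\sigma_{s3})$. It therefore has the form $c(1,T,T)+c'(1,0,1)$, where $T=T(s;3,4)\in[0,1]$. So $y(x-z)=c^2T(1-T)\ge0$.

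In the cycle configuration, the triple is a multiple of $(\sigma_{1s}\sigma_{3u},\sigma_{13}\sigma_{su},\sigma_{1u}\sigma_{s3})$. Moreover, $X_1$ is a combination of $X_s$, $X_u$, and a variable uncorrelated with $X_s,X_u,X_3$. So the triple is a combination of $(1,T,T)$ and $(T',T',1)$, where $T=T(s;3,u)$ and $T'=T(u;s,3)$ lie in $[0,1]$. When both lie in $(0,1)$, these vectors span the plane
$$y=\frac{kx+k'z}{1+k+k'},\qquad k=\frac{T}{1-T},\quad k'=\frac{T'}{1-T'}.\tag{5}$$
Thus $y$ is a weighted average of $0,x,z$. The remaining cases follow by continuity. □

Let $R\subseteq\mathbb R^3$ be the closure of the set of values of $(x,y,z)$. Replacing one of the four nodes by a new barren child of it multiplies the triple by the new coefficient. This does not change $R$, since rescaling a variable already multiplies the triple by any nonzero number. Nor does it affect the separation and choke point conditions that we will derive. We therefore assume that 1, 2, 3, 4 are ends.

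Whenever we fix parameters without saying how, we fix them generically. Since generic parameters are dense, this loses nothing from $R$.

**Lemma 3.2** *A graph and its reduced graph allow the same covariance matrices for the ends and shared nodes.*

**Proof** Substituting out the nodes private to $i$ gives $X_i=\sum_w c_wX_w+E_i$. Here $w$ runs over the parents of $i$ in the reduced graph, and $E_i$ is a combination of the errors private to $i$. It remains to see that the $c_w$ and the positive variance of $E_i$ are arbitrary. Give the edges between private nodes the coefficient 1. Then choose the coefficients on the edges entering them, and scale their error variances. □

Three devices will recur in reduced graphs.

The first is *rank*. An end $i$ has *rank two on* the ends $j,k$ if it has parents $p,p'$ with $\sigma_{pj}\sigma_{p'k}\not\equiv\sigma_{pk}\sigma_{p'j}$. In that case the coefficients into $i$ can give $(\sigma_{ij},\sigma_{ik})$ any value, without affecting covariances between other nodes. Otherwise the pairs $(\sigma_{pj},\sigma_{pk})$ are proportional for all parents $p$ of $i$.

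The second is *amplification*. To amplify $w$, we let $\omega_w\to\infty$ while adjusting the coefficients into an end $i$ so that $\pi_{wi}=c/\omega_w$. By (4), the contribution of $\varepsilon_w$ to $\sigma_{ii}$ tends to zero. Its contribution to any other $\sigma_{iv}$ is $c\pi_{wv}$, where $c$ is ours to choose.

The third is *rescaling*. Let $t$ be lowest, and put $\tau_{ij}=\sigma_{ij\cdot t}$ for distinct ends $i,j$. For each child $i$ of $t$, we may multiply the coefficients of its other parents by any number $r_i$, and then use $\lambda_{ti}$ to give $\sigma_{it}$ any value. Taking $r_i=1$ for the other ends, we obtain
$$\sigma_{ij}=\sigma_{it}\sigma_{jt}/\sigma_{tt}+r_ir_j\tau_{ij}.\tag{6}$$

**Lemma 3.3** *In a reduced graph, let the lowest node $t$ be a parent of the ends $i$ and $j$ but not of the end $k$. Suppose $i$ is linked to $k$ and has another parent that is linked to $j$ or $k$. Then $i$ has rank two on $j,k$.*

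**Proof** Otherwise $\sigma_{tj}\sigma_{pk}\equiv\sigma_{tk}\sigma_{pj}$ for every parent $p\ne t$ of $i$. Of these four covariances, only $\sigma_{tj}$ involves $\omega_t$. So every such $p$ satisfies $p\perp k$. Since $i$ is linked to $k$, it follows that $\sigma_{tk}\not\equiv0$. Then every such $p$ also satisfies $p\perp j$, contrary to the hypothesis. □

We treat triads first, then two tetrad products, and finally all three.

**Theorem 3.4** *Let $v,a,b$ be distinct, pairwise linked ends. The values of $T(v;a,b)$ are dense in $[0,1]$ if these ends have a center, and dense in $\mathbb R$ if they do not.*

**Proof** Write $T=T(v;a,b)$. A center $m$ is shared, so $m\ne v$, and it is linked to $v$. A large error variance at a common ancestor of $m$ and $v$ brings $T=\rho_{vm}^2$ near 1. Increasing $\omega_v$ then lowers it continuously toward 0.

Now suppose there is no center. Reduce the graph with respect to the three ends, and let $t$ be lowest.

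Suppose first that $t$ is a parent of all three. Use (6), with $\sigma_{it}=\sigma_{tt}$ for each end $i$. Since $t$ is not a center, some $\tau_{ij}\not\equiv0$. If $\tau_{ab}\not\equiv0$, take $r_v=0$. Then $\sigma_{ab}$ is arbitrary, while the other factors of $T$ are fixed and nonzero. If instead $\tau_{va}\not\equiv0$, take $r_b=0$ and $r_v=1$, and vary $\sigma_{va}$ by means of $r_a$. The case of $\tau_{vb}$ is symmetric.

Suppose next that $t$ has two children. It is not the only parent of both, for then it would be a center. Every parent is shared, so Lemma 3.3 applies to any child of $t$ that has another parent. If $a$ is such a child, then $\sigma_{va}/\sigma_{ab}$ is arbitrary and we are done. The same holds for $b$.

So we may assume that $t$ is the only parent of $a$, and that $v$ has the parent $t$ and another parent $p$. Then $T=\sigma_{vt}\sigma_{vb}/(\sigma_{vv}\sigma_{tb})$. If $p$ is linked to $b$, take
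$$X_v=X_p+(c/\omega_t)X_t+\varepsilon_v$$
and amplify $t$. If $p\perp b$, then $p$ is an ancestor of $t$. In this case take
$$X_v=X_t+(c/\omega_p-\pi_{pt})X_p+\varepsilon_v$$
and amplify $p$. In both cases the limit of $\sigma_{vt}$ is a nonconstant affine function of $c$, and the other factors of $T$ have nonzero limits independent of $c$. □

**Theorem 3.5** *If $x\not\equiv0$ and $y\not\equiv0$, then one of the following holds.*

1. *$x\equiv y$.*
2. *After a renumbering that fixes or exchanges $x$ and $y$, the nodes are in tree configuration and the values of $y/x$ are dense in $[0,1]$. With this numbering, $z\not\equiv0$ and $(1,0,0)\in R$.*
3. *The values of $y/x$ are dense in $\mathbb R$.*

*In every case, $y/x$ can be made arbitrarily close to 1.*

**Proof** Put $\mathbf I=\{1,4\}$ and $\mathbf J=\{2,3\}$. Delete every node that lies on no trek between $\mathbf I$ and $\mathbf J$. This preserves the covariance between any remaining ancestor of $\mathbf I$ and any remaining ancestor of $\mathbf J$, because a trek between them extends to a trek between $\mathbf I$ and $\mathbf J$. Now reduce the graph. Every parent of an end is then linked to a member of the opposite pair.

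If some end has rank two on the opposite pair, Statement 3 holds. Assume none does, and let $t$ be lowest. If $t$ is a parent of both 1 and 4, then $(\sigma_{12},\sigma_{13})$ and $(\sigma_{42},\sigma_{43})$ are both proportional to the nonzero pair $(\sigma_{t2},\sigma_{t3})$. So $x\equiv y$. The same holds if $t$ is a parent of both 2 and 3.

Otherwise we may renumber so that the children of $t$ are 1 and 2. By Lemma 3.3, they have no other parents. Hence $t$ separates 1 from 2, 1 from 3, and 2 from 4, and $y/x=T(t;3,4)$. Delete 1 and 2, so that $t$ becomes barren, and apply Theorem 3.4. If $t,3,4$ have no center, we obtain Statement 3.

If they have a center, it is an ancestor of $t$ or of both 3 and 4. Like $t$, it is therefore an ancestor of both $\mathbf I$ and $\mathbf J$. So the identities expressing the separations involve only preserved covariances, and they hold in the original graph.

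Since $t$ is an ancestor of 1 and 2 and is linked to 3 and 4, we have $z\not\equiv0$. Finally, $t$ is not an ancestor of 3 or 4 in the original graph, because such a path would have survived the deletion. Thus $x$ involves $\omega_t$, while $y$ and $z$ do not. Dividing by $\omega_t$ and letting it grow gives $(1,0,0)\in R$. □

Call the four nodes *nondegenerate* if none of $x,y,z,x-y,x-z,y-z$ vanishes identically. Call a product *free* if $R$ is invariant under translation along its axis. In particular, all three are free if $R=\mathbb R^3$.

The next four lemmas will lead to Theorem 3.10. **In these lemmas we assume that the graph is reduced, that the four ends are nondegenerate, and that no product is free.** We let $s$ be a lowest node.

**Lemma 3.6** *The node $s$ has exactly two children.*

**Proof** Suppose $1,2,3$ are children of $s$. We use (6), with $t=s$, to show that $R=\mathbb R^3$.

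If $s\perp4$, then $\sigma_{i4}=r_i\tau_{i4}$ and $\tau_{i4}\not\equiv0$ for $i\le3$. Take $\sigma_{is}=\sigma_{ss}$, multiply $r_1,r_2,r_3$ by $\eta$, and divide the triple by $\eta$. As $\eta\to0$ we obtain $\sigma_{ss}(r_3\tau_{34},r_2\tau_{24},r_1\tau_{14})$, which is arbitrary.

So suppose $s$ is linked to 4. If the pairs $ij$ with $\tau_{ij}\not\equiv0$ were disjoint, two of the products would be identically equal. Hence two such pairs have a common index. If 4 is also a child of $s$, renumber so that this index is 4. Take $\sigma_{is}=\sigma_{4s}$ for $i\le 3$, and put $\mu=\sigma_{4s}^2/\sigma_{ss}$. Then $\sigma_{ij}=\mu+r_ir_j\tau_{ij}$, with $r_4=1$.

Consider first the case where at most one of $\tau_{14},\tau_{24},\tau_{34}$ is not identically zero. We may take the common index to be 1. If $\tau_{14}\not\equiv0$, we may also assume $\tau_{12}\not\equiv0$, and $r_3=0$ gives the triple
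$$\mu\,(\mu+r_1r_2\tau_{12},\ \mu,\ \mu+r_1\tau_{14}).$$
If $\tau_{14}\equiv0$, then $\tau_{12}\tau_{13}\not\equiv0$. Letting $r_1\to\infty$ with $r_1r_2$ and $r_1r_3$ fixed gives
$$\mu\,(\mu+r_1r_2\tau_{12},\ \mu+r_1r_3\tau_{13},\ \mu).$$
The multiples of either family are dense in $\mathbb R^3$.

In the remaining case, we may assume $\tau_{14}\tau_{24}\not\equiv0$. Taking $r_3=0$ shows that $R$ contains every multiple of
$$(1+\kappa fg,\ 1+f,\ 1+g),\qquad \kappa=\frac{\mu\tau_{12}}{\tau_{14}\tau_{24}},$$
for all real $f,g$. So $(x,y,z)\in R$ whenever
$$c(x-c)=\kappa(y-c)(z-c)$$
has a real root $c\ne0$. For a generic point, this equation has a simple nonzero root when $\kappa$ is $0$, $\infty$, or $-1$. These roots are $x$, $y$, and $yz/(y+z-x)$, respectively. A simple real root persists under perturbation, so it suffices to bring $\kappa$ arbitrarily near one of these three values.

If 4 is a child of $s$, rescaling it makes $\tau_{14}$ and $\tau_{24}$ large with $\sigma_{4s}$ fixed, so that $\kappa\to0$. Otherwise, let $a$ and $b$ denote the ends 1 and 2 after the edges out of $s$ are deleted. Then
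$$\kappa=\frac{\sigma_{s4}^2(\sigma_{ss}\sigma_{ab}-\sigma_{as}\sigma_{bs})}{(\sigma_{ss}\sigma_{a4}-\sigma_{as}\sigma_{s4})(\sigma_{ss}\sigma_{b4}-\sigma_{bs}\sigma_{s4})},$$
and only $\sigma_{ss}$ involves $\omega_s$. Let $\omega_s\to\infty$.

- If both $a$ and $b$ are linked to 4, then $\kappa\to0$.
- If neither is, then $\kappa=\sigma_{ss}\sigma_{ab}/(\sigma_{as}\sigma_{bs})-1$. This either tends to infinity or is identically $-1$.
- If only one is, say $b$, then $\kappa\to-\sigma_{s4}\sigma_{ab}/(\sigma_{as}\sigma_{b4})$. This limit is zero if $a\perp b$. Otherwise it can be brought arbitrarily near $-1$, by Theorem 3.5 applied to $s,4,a,b$. □

Number the children of $s$ as 1 and 2. Delete the two edges out of $s$, and call the resulting ends $a$ and $b$. For the purpose of computing the products, $X_1$ may be any combination of $X_s$ and $X_a$, and $X_2$ any combination of $X_s$ and $X_b$. Among the covariances of $s,a,b,3,4$, only $\sigma_{ss}$ involves $\omega_s$. Put
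$$D_a=\sigma_{s3}\sigma_{a4}-\sigma_{s4}\sigma_{a3},\qquad D_b=\sigma_{s3}\sigma_{b4}-\sigma_{s4}\sigma_{b3}.$$

**Lemma 3.7** *After exchanging 1 and 2 if necessary, $b$ has no parents and $D_a\not\equiv0$.*

**Proof** We first show that $D_b\not\equiv0$ if $b$ has a parent. Suppose $b$ has a parent and $D_b\equiv0$. We find a combination $Z$ of $X_s$ and $X_b$ that is uncorrelated with $X_3$ and $X_4$ but generically correlated with $X_1$.

If $b$ is linked to neither 3 nor 4, its parents are ancestors of 1, and $Z=X_b$ will do. Otherwise some $Z=X_s-cX_b$, with $c$ not involving $\omega_s$, is uncorrelated with $X_3$ and $X_4$. Its covariance with $X_1$ involves $\omega_s$. In either case, adding multiples of $Z$ to $X_2$ shows that $x$ is free, a contradiction. The same argument applies to $a$.

If neither $a$ nor $b$ had a parent, we would have $y\equiv z$. It therefore remains only to exclude $D_aD_b\not\equiv0$.

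In that case we can prescribe $(\sigma_{13},\sigma_{14})=(f_3,f_4)$ and $(\sigma_{23},\sigma_{24})=(g_3,g_4)$ arbitrarily. This gives
$$x=\alpha f_3g_3+\beta f_3g_4+\gamma f_4g_3+\delta f_4g_4,\qquad y=f_3g_4,\qquad z=f_4g_3,$$
where $\alpha,\beta,\gamma,\delta$ are rational functions of the remaining parameters. With $h=f_3g_3$ we have $x-\beta y-\gamma z=\alpha h+\delta yz/h$. Solving for $h$ shows that, whenever $(\alpha,\delta)\ne(0,0)$, the set $R$ contains all points with
$$yz\neq0,\qquad (x-\beta y-\gamma z)^2>4\alpha\delta yz.\tag{7}$$

Suppose $a$ is linked to both 3 and 4. Take $X_1=X_a+(c/\omega_s)X_s$ and amplify $s$. Then $(f_3,f_4)$ tends to $(\sigma_{a3},\sigma_{a4})$. The pair $(g_3,g_4)$ can be any generic pair, and $c$ makes $\sigma_{12}$ arbitrary. So $R=\mathbb R^3$. The same holds if $b$ is linked to both. Hence each of $a,b$ is linked to exactly one of $3,4$, and we may assume $a\perp3$.

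*The case $b\perp4$.* Here $\sigma_{s3}\sigma_{s4}\sigma_{a4}\sigma_{b3}\not\equiv0$. The coefficients of $X_s$ in $X_1$ and $X_2$ are $f_3/\sigma_{s3}$ and $g_4/\sigma_{s4}$. So $\omega_s$ enters only through $\beta$, and $|\beta|\to\infty$ as $\omega_s\to\infty$. By (7), $R=\mathbb R^3$ unless $\alpha\equiv\delta\equiv0$. These two identities say that
$$\sigma_{bs}\sigma_{a4}\equiv\sigma_{s4}\sigma_{ab},\qquad \sigma_{as}\sigma_{b3}\equiv\sigma_{s3}\sigma_{ab}.$$

Suppose $\sigma_{ab}\not\equiv0$, and let $w$ be a common ancestor of $s$ and 4. It is not an ancestor of $b$, so the first identity makes it an ancestor of $a$. It is therefore not an ancestor of 3. But then only the left side of the second identity involves $\omega_w$, which is impossible.

Hence $\sigma_{ab}\equiv\sigma_{as}\equiv\sigma_{bs}\equiv0$. The coefficients of $X_a$ and $X_b$ now change $z$ at will without changing $x$ or $y$. So $z$ is free, a contradiction.

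*The case $b\perp3$.* Here $\sigma_{s3}\sigma_{a4}\sigma_{b4}\not\equiv0$, and
$$\delta=\frac{\sigma_{34}\sigma_{ab}}{\sigma_{a4}\sigma_{b4}},\qquad
\alpha=\frac{\sigma_{34}}{\sigma_{s3}^2}\,\mathrm{Cov}\Big(X_s-\frac{\sigma_{s4}}{\sigma_{a4}}X_a,\ X_s-\frac{\sigma_{s4}}{\sigma_{b4}}X_b\Big).$$
Since $\alpha$ involves $\omega_s$, it is not identically zero. The complement of $R$ is open and nonempty, so it contains a segment parallel to the $x$ axis on which $yz\ne0$. By (7), $|\alpha\delta|$ is bounded below by a positive constant. By continuity the bound holds wherever $\sigma_{s3}\sigma_{a4}\sigma_{b4}\ne0$, even if some error variances are zero.

Give every edge the coefficient 1. Choose common ancestors $w$ of $s$ and 3, $w_a$ of $a$ and 4, and $w_b$ of $b$ and 4, taking $w_a=w_b$ if possible. Set all other error variances to zero. Notice that $w$ is not an ancestor of $a$ or $b$, and that $w_a$ and $w_b$ are not ancestors of 3.

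If $w_a\ne w_b$, then $\sigma_{ab}=0$, so $\delta=0$. If $w_a=w_b$, then neither $\sigma_{34}/\sigma_{s3}$ nor $\sigma_{ab}/(\sigma_{a4}\sigma_{b4})$ depends on $\omega_w$. Both variables in the displayed covariance equal $\pi_{ws}\varepsilon_w+O(\omega_w)\varepsilon_{w_a}$. So $\alpha\delta\to0$ as $\omega_w\to0$. Either way the bound is violated. □

Thus $s$ is the only parent of 2. It separates 2 from $1,3,4$, and it is linked to 3 and 4. Moreover, $R$ is the closure of the union of the planes spanned by
$$U=(1,T,T),\qquad V=(\sigma_{as}\sigma_{34},\ \sigma_{a3}\sigma_{s4},\ \sigma_{a4}\sigma_{s3}),$$
where $T=T(s;3,4)$. We now delete $b$ and reduce the graph again, with ends $s,a,3,4$. Let $t$ be a lowest node of this new graph.

**Lemma 3.8** *Suppose $a$ is linked to both 3 and 4. After exchanging 3 and 4 if necessary, the nodes are in cycle configuration, and $R$ is the set defined by (3).*

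**Proof** Put $q=\sigma_{a3}\sigma_{s4}/(\sigma_{a4}\sigma_{s3})$. Since $D_a\not\equiv0$, we have $q\not\equiv1$. Letting $\omega_s\to\infty$ shows that $R$ contains the plane spanned by $(1,0,0)$ and $V$. So the values of $q$ are not dense in $\mathbb R$. In particular, neither $s$ nor $a$ has rank two on $3,4$, and neither 3 nor 4 has rank two on $s,a$.

We also cannot make $\sigma_{as}$ arbitrary while keeping $U$ and the last two coordinates of $V$ at generic fixed values, even in a limit. The resulting planes would have a dense union.

It follows that every parent of $a$ is linked to 3 or 4. Otherwise it would be an ancestor of $s$, and its coefficient would make $\sigma_{as}$ arbitrary. Similarly, every parent of 3 or 4 is linked to $s$ or $a$. Otherwise its coefficient would change $\sigma_{34}$ alone, and $x$ would be free.

If $t$ were a parent of both $s$ and $a$, or of both 3 and 4, proportionality would now give $q\equiv1$. So $t$ has exactly one child in each pair. By Lemma 3.3, these children have no other parents, except that $s$ might have a parent $p$ linked to neither 3 nor 4.

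Such a $p$ would be an ancestor of $a$, and $p\perp t$ because $t$ is an ancestor of 3 or 4. Taking $X_s=X_t+(c/\omega_p)X_p+\varepsilon_s$ and amplifying $p$ would then make $\sigma_{as}$ arbitrary in the manner just excluded. So $t$ is the only parent of its two children. After exchanging 3 and 4 if necessary, there are two cases.

*The children are $a$ and 4.* Put $u=t$. Then $V$ is proportional to $(q,q,1)$, with $q=T(u;s,3)$. By Theorem 3.4, applied after deleting $a$ and 4, the nodes $u,s,3$ have a center $m$. Thus $T=\rho_{sm}^2$ and $q=\rho_{um}^2$. A large error variance at a common ancestor of $s$ and $u$ brings both near 1, since $\rho_{su}=\rho_{sm}\rho_{mu}$. Increasing $\omega_s$ and $\omega_u$ then lowers them independently.

*The children are $s$ and 3.* Put $m=t$. Again $V$ is proportional to $(q,q,1)$, now with $q=T(m;a,4)$. By Theorem 3.4, applied after deleting $s$ and 3, the nodes $m,a,4$ have a center $u$, and the values of $q$ are dense in $[0,1]$. The equation for $s$ makes $T=\rho_{sm}^2$ range over $(0,1)$ independently.

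In both cases the pairs $(T,q)$ are dense in $[0,1]^2$. By (5), $R$ is the set defined by (3).

In both cases, too, $m$ is a center of $s,3,u$, and $u$ separates 4 from $s$, $a$, and 3, hence also from 1. The residual of $X_a$ on $X_u$ is uncorrelated with $X_s$ and $X_3$, so $\{s,u\}$ separates 1 from 3. This is the cycle configuration. □

Since $D_a\not\equiv0$, the node $a$ is linked to at least one of 3 and 4. Up to exchanging these two, one case remains.

**Lemma 3.9** *Suppose $a\perp3$. Then the nodes are in instrument configuration, and $R$ is the set defined by (2).*

**Proof** Put $T'=T(s;a,4)$. The plane spanned by $U$ and $V$ is
$$y=Tx+T'(y-z).\tag{8}$$
If $a\perp s$, then $T'\equiv0$ and $z$ is free. So $a$ is linked to $s$.

Suppose $T\equiv T'$, that is, $\sigma_{as}\sigma_{34}\equiv\sigma_{a4}\sigma_{s3}$. Then (8) becomes $(1-T)y=T(x-z)$. Since $R\ne\mathbb R^3$, Theorem 3.4 shows that $s,3,4$ have a center and that the values of $T$ are dense in $[0,1]$. So $R$ is the set defined by (2).

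The node $s$ was lowest in the first reduction. Hence $X_a$ is, up to scale and an uncorrelated error, what the original $X_1$ becomes when the edges out of $s$ are deleted. The tetrad representation theorem now supplies the choke point required by the instrument configuration.

It remains to exclude $T\not\equiv T'$. Choose a nonempty open set of points outside $R$ on which $y>0$, $x\ne0$, and $y\ne z$. Increasing $\omega_s$ multiplies $(T,T')$ by any factor in $(0,1]$. None of the chosen points lies on a plane (8), so each of them satisfies
$$Tx+T'(y-z)\le y$$
wherever $T$ and $T'$ are defined. Consequently, the closure of the set of pairs $(T,T')$ contains no line. Nor can one coordinate tend to both $+\infty$ and $-\infty$ while the other stays bounded. We will contradict this in each of three cases. The argument is symmetric in $a$ and 3, and all covariances among the four ends except $\sigma_{a3}$ are generically nonzero.

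*Suppose 4 has rank two on $a,3$.* Regard $\sigma_{a4},\sigma_{34},\sigma_{s4}$ as linear forms in the coefficients into 4. The first two are not proportional. By symmetry, we may assume that the last two are not proportional either. Choose coefficients with $\sigma_{34}=0$ and $\sigma_{a4}\sigma_{s4}\ne0$. Approaching them from the two sides sends $T$ to $\pm\infty$, while $T'$ stays bounded.

*Suppose $s$ has rank two on $a,3$.* By (4), there are ancestors $w$ of $a$ and $w'$ of 3 such that $\pi_{ws}$ and $\pi_{w's}$ are linearly independent forms in the coefficients into $s$. Since $a\perp3$, the node $w$ is not an ancestor of 3, and $w'$ is not an ancestor of $a$.

Assume first that one of them, say $w$, is an ancestor of 4. The form $\sigma_{s3}$ contains the term $\omega_{w'}\pi_{w'3}\pi_{w's}$, so it is generically not proportional to $\pi_{ws}$. Choose coefficients with $\pi_{ws}=0$ and $\sigma_{s3}\ne0$. Perturb them so that $\pi_{ws}=c/\omega_w$, and amplify $w$. Then $\sigma_{s4}$ has an arbitrary limit, $|\sigma_{a4}|\to\infty$, and $\sigma_{sa}$ stays bounded. The covariances $\sigma_{ss},\sigma_{s3},\sigma_{34}$ have nonzero limits independent of $c$. So $(T,T')$ can approach any point of the line $T'=0$.

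Assume instead that neither is an ancestor of 4. The nonzero form $\sigma_{s4}$ fails to be proportional to one of the two forms, say $\pi_{ws}$. Start from coefficients with $\pi_{ws}=0$ and $\sigma_{s4}\ne0$, and amplify $w$ as before. Now $\sigma_{sa}$ has an arbitrary limit, while the other factors of $T$ and $T'$ have limits independent of $c$. So $(T,T')$ can approach any point of a line on which $T$ is constant.

*Suppose neither $s$ nor 4 has rank two on $a,3$.* If $t$ were a parent of $a$ and of some $j\in\{s,4\}$, then $\sigma_{ta}\not\equiv0$ and $\sigma_{t3}\equiv0$. Proportionality would give $j\perp3$, which is false. The same argument applies with $a$ and 3 exchanged, and $t$ cannot be a parent of both of these. So the children of $t$ are $s$ and 4.

If $t$ is linked to $a$ or 3, proportionality gives $T\equiv T'$, contrary to assumption. Otherwise $\lambda_{t4}$ changes $\sigma_{s4}$ and no other factor of $T$ or $T'$. Then $(T,T')$ sweeps out a line through the origin. □

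We now drop the standing assumptions of these lemmas.

**Theorem 3.10** *Suppose the four nodes are nondegenerate and $R\ne\mathbb R^3$. After a renumbering, they are in tree, instrument, or cycle configuration, and $R$ is the set defined by (1), (2), or (3), respectively.*

**Proof** If a product is free, renumber so that it is $z$. Then $R$ is determined by the values of $y/x$, and Theorem 3.5 gives the tree configuration and the set defined by (1). If no product is free, apply Lemmas 3.2 and 3.6–3.9. □

## 4 Application to Model Search

We can now list everything that a graph says about three tetrad products, up to closure.

**Theorem 4.1** *For any four distinct nodes in a linear model on a directed acyclic graph with uncorrelated errors, $R$ is obtained from a row of the following table by permuting $x,y,z$. All 33 resulting regions occur.*

| Region | Number of versions | A graph with this region |
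|---|---|---|
| $x=y=z=0$ | 1 | no edges |
| $y=z=0$ | 3 | $1\to2$, $3\to4$ |
| $x=0$, $y=z$ | 3 | $1\to m\leftarrow2$, $3\leftarrow m\to4$ |
| $x=y=z$ | 1 | $m$ a parent of all four nodes |
| $z=0$ | 3 | 1 and 4 each a parent of 2 and 3 |
| $y=z$ | 3 | $m$ a parent of all four nodes, and $1\leftarrow w\to2$ |
| $y=z$ and (1) | 3 | $1\to2\to3\to4$ |
| (1) | 6 | $1\leftarrow t\to2$, $t\to m$, $3\leftarrow m\to4$, $1\leftarrow w\to4$ |
| (2) | 6 | $3\to4\to2\to1$, $4\leftarrow w\to1$ |
| (3) | 3 | $3\to2\to1$, $3\to4\to1$ |
| $\mathbb R^3$ | 1 | a complete acyclic graph on the four nodes |

**Proof** Theorem 3.10 covers the nondegenerate case. If at least two products vanish identically, $R$ is the origin or an axis. If exactly one does, say $z$, then Statement 2 of Theorem 3.5 is impossible. So $R$ is the plane $z=0$ or the line $x=y$ within it.

Finally, suppose no product vanishes identically and $y\equiv z$. Apply Theorem 3.5 to $x$ and $y$. Statement 2 cannot hold with $x$ and $y$ exchanged, because $(0,1,0)\notin R$. So $R$ is the line $x=y=z$, the part of the plane $y=z$ on which (1) holds, or that whole plane.

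The examples follow directly from (4). In those for (1), (2), and (3), the triples fill the planes described in the proof of Lemma 3.1, and the triad ratios range independently over $(0,1)$. Renumbering the four nodes realizes every permutation of $x,y,z$. □

Thus whether a triple belongs to $R$ depends only on the order, including ties, of the four numbers $0,x,y,z$. Of the 24 strict orders, inequality (1) allows 8, and inequalities (2) and (3) allow 12 each.

The next theorem does for inequalities what the tetrad representation theorem does for equations.

**Theorem 4.2** *Let 1, 2, 3, 4 be distinct nondegenerate nodes in a linear model on a directed acyclic graph with uncorrelated errors. In each statement below, the configuration is required to hold for some numbering of the four nodes that leaves the inequality unchanged.*

1. *Inequality (1) is structural if and only if the nodes are in tree configuration.*
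2. *Inequality (2) is structural if and only if the nodes are in instrument configuration.*
3. *Inequality (3) is structural if and only if the nodes are in cycle configuration or tree configuration.*

**Proof** Sufficiency follows from Lemma 3.1, since (1) implies (3).

For necessity, $R$ is one of the regions of Theorem 3.10 and is contained in the set defined by the given inequality. Counting strict orders shows that a proper inclusion between two such regions is possible only when the smaller is of type (1). Suppose the smaller is the region defined by (1) itself, in which $z$ is unrestricted. It lies in no region of type (2), since each of those inequalities is violated by a suitable choice of $z$. The only region of type (3) containing it is the one whose middle term is $y$.

So $R$ equals the set defined by the given inequality, except that in Statement 3 it may be the set where $y$ lies between 0 and $x$, or between 0 and $z$. Theorem 3.10 supplies the configuration in each case. □

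Theorems 3.5 and 4.2, together with the tetrad representation theorem, determine $R$ from the graph. Each configuration can be checked in polynomial time by trying all choices of at most three auxiliary nodes.

The constraints in the table are homogeneous, so they hold for products of correlations as well as covariances. They are also unaffected by independent measurement error in the four variables. A search procedure can therefore compare the order found in the data with the orders that a candidate graph allows. Adding an edge can only enlarge $R$, so an order that a graph allows remains allowed in each of its elaborations.

Our results concern the closure of the set of triples, and they do not decide which boundary points are attained. Nor do they cover constraints that cannot be expressed in the three products, such as the sign of $\sigma_{12}\sigma_{13}\sigma_{23}$.

## References

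[1] Bekker, P. A. and J. de Leeuw (1987). "The rank of reduced dispersion matrices". *Psychometrika* **52**, 125–135.

[2] Chaudhuri, S. (2014). "Qualitative inequalities for squared partial correlations of a Gaussian random vector". *Annals of the Institute of Statistical Mathematics* **66**. arXiv:1503.03879.

[3] Kela, A., K. von Prillwitz, J. Åberg, R. Chaves, and D. Gross (2017). "Semidefinite tests for latent causal structures". arXiv:1701.00652.

[4] Leung, D. and M. Drton (2018). "Algebraic tests of general Gaussian latent tree models". *Advances in Neural Information Processing Systems* **31**.

[5] Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, San Mateo, CA.

[6] Shafer, G., A. Kogan, and P. Spirtes (1993). *Generalization of the Tetrad Representation Theorem*. DIMACS Technical Report 93-68.

[7] Shiers, N., P. Zwiernik, J. A. D. Aston, and J. Q. Smith (2016). "The correlation space of Gaussian latent tree models and model selection without fitting". *Biometrika* **103**, 531–545.

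[8] Spearman, C. (1904). "General intelligence objectively determined and measured". *American Journal of Psychology* **15**, 201–293.

[9] Spirtes, P., C. Glymour, and R. Scheines (1993). *Causation, Prediction, and Search*. Springer-Verlag, New York.

[10] Sullivant, S., K. Talaska, and J. Draisma (2010). "Trek separation for Gaussian graphical models". *Annals of Statistics* **38**, 1665–1685.

[11] van Ommen, T. and J. M. Mooij (2017). "Algebraic equivalence of linear structural equation models". *Proceedings of the 33rd Conference on Uncertainty in Artificial Intelligence*. arXiv:1807.03527.

[12] Verma, T. and J. Pearl (1990). "Equivalence and synthesis of causal models". *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*.

[13] Xu, L. and J. Pearl (1987). "Structuring causal tree models with continuous variables". *Proceedings of the Third Conference on Uncertainty in Artificial Intelligence*.
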